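\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cube}{\{-1,1\}^d}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Nearly tight bounds on completely positive extensions\\ of 0/1 polytopes with subexponentially many vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A completely positive extension of size $k$ represents a polytope as an affine image of a slice of the cone of $k\times k$ completely positive matrices. Fiorini, Massar, Patra and Tiwary constructed small extensions for all $0/1$ polytopes defined by small circuits. We ask how small an extension can be guaranteed in terms of the dimension $d$ and the number $N$ of vertices.

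We show that size $O(\min\{N^{1/2},(Nd)^{1/3}\})$ always suffices. Our main result is that, for $d\le N\le 2^{o(d)}$, almost every $0/1$ polytope requires this size, up to a factor $N^{o(1)}$. The factor is polylogarithmic when $N$ is polynomial in $d$. The lower bound allows arbitrary real coefficients and also holds for constant factor approximations. It passes the exponent $1/4$, at which the direct counting of formulations stops.

As a consequence, we determine asymptotically the one-way communication cost of a family of random matrices in the probabilistic theory based on the completely positive cone.
\end{abstract}

\section{Introduction}

Completely positive programs can express a great deal in little space. Burer~\cite{Burer} showed that they capture mixed-binary quadratic programs. Building on this, Fiorini, Massar, Patra and Tiwary~\cite{FMPT} proved that if a circuit with $s$ gates recognises the vertices of a $0/1$ polytope in $\RR^d$, then the polytope has a completely positive extension of size $O(d+s)$. Here size means the order of the matrices. They also identified factorisations over a cone with one-way communication protocols in the corresponding generalised probabilistic theory (GPT).

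Much less is known about the limits of such extensions. Lower bounds for general cones use dimension or facial structure~\cite{GPT,Saunderson}. The strong lower bounds for linear and semidefinite programs do not carry over. For instance, the stable set polytopes for which Pelleriti and Pokutta~\cite{PP} prove exponential semidefinite bounds have completely positive extensions of linear size. Moreover, the completely positive cone of order five has no semidefinite extension at all~\cite{BKT}.

The remaining general method is counting. Rothvo\ss{}~\cite{Rothvoss} and Bri\"et, Dadush and Pokutta~\cite{BDP} used it to show that some $0/1$ polytopes need linear extensions of size $2^{d/2-o(d)}$ and semidefinite extensions of size $2^{d/4-o(d)}$. Hrube\v{s}~\cite{Hrubes} counted formulas over the reals, and his result gives a bound $2^{\Omega(d)}$ for completely positive extensions too.

Counting has a definite limit. An affine space of symmetric $k\times k$ matrices has on the order of $k^4$ parameters, and they can all be put to use. Hrube\v{s} and Talebanfard~\cite{HT} showed that every subset of $\{0,1\}^d$ is the set of $0/1$ points of some polytope with a linear extension of size $O(2^{d/2})$. That polytope has a completely positive extension of size $O(2^{d/4})$, see Section~\ref{sec:upper}. Applying this to subcubes, we find that extensions of size $k\le 2^{d/4}$ cut out $2^{\Omega(k^4)}$ different sets of $0/1$ points. Comparing their number with the number of $N$-element sets therefore cannot give a bound beyond $(Nd)^{1/4}$.

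In the present work we show that the correct size, for $d\le N\le 2^{o(d)}$, is essentially
\[
\kappa=\kappa(d,N)=\min\{N^{1/2},(Nd)^{1/3}\}.
\]
First we construct an extension of size $O(\kappa)$ for every $0/1$ polytope with $N$ vertices in $\RR^d$ (Theorem~\ref{thm:upper}). We then prove that, in the range above, almost all such polytopes need size $\kappa/N^{o(1)}$ (Theorem~\ref{thm:lower}). For $N$ polynomial in $d$ the loss is polylogarithmic. Thus there is a change of regime at $N=d^2$. Below it, the cone must have nearly as many dimensions as the polytope has vertices. Above it, the best size is the cube root of the length of the vertex list. For linear extensions, Kwan, Sauermann and Zhao~\cite{KSZ} obtained nearly tight bounds in terms of the number of vertices, for polytopes with real coordinates in dimension $N^{o(1)}$. We know of no earlier result of this kind for the completely positive cone. Our lower bound concerns random polytopes and gives no explicit example.

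The proof does not try to recover the polytope from its extension. We extract from the extension a copositivity test that every point near a vertex fails, while half of the cube passes. The test is a truncated noise operator, in the spirit of Kothari and Lin~\cite{KL} and of~\cite{PP}. The main step is to describe an equally good test with about $k^2(k+d)$ bits, instead of $k^4$. We do this by running the perceptron algorithm on extreme rays of the cone, in a coordinate system chosen on an algebraic variety of small dimension.

In terms of GPTs, we obtain communication problems for which the optimal completely positive message is, in logarithmic units, two thirds as long as the sender's input (Theorem~\ref{thm:comm}).

Section~2 contains the definitions and the construction. The reader interested only in the lower bound needs Sections~2.1, 2.2, 3 and~4. Section~5 treats communication.

\section{Completely positive extensions}

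\subsection{Definitions}

Let $\Sym^n$ be the space of real symmetric $n\times n$ matrices, with scalar product $M\bullet X=\Tr(MX)$. We write $M[z]=z^\intercal Mz$. The \emph{completely positive cone} $C_n^*$ consists of the finite sums of matrices $zz^\intercal$ with $z\in\RR^n_+$. Its dual $C_n$ consists of the \emph{copositive} matrices, those with $M[z]\ge0$ for all $z\in\RR^n_+$. We call $M$ \emph{strictly copositive} if the inequality is strict for $z\ne0$.

A \emph{completely positive extension of size $k$} of a set $K\subseteq\RR^d$ is a representation $K=\pi(C_k^*\cap\mathcal A)$, where $\mathcal A$ is an affine subspace and $\pi$ is an affine map. For polytopes this is equivalent to the definition in~\cite{FMPT}. A \emph{completely positive factorisation of size $n$} of a matrix $S$ consists of $X_x\in C_n^*$ and $M_c\in C_n$ with $S_{xc}=M_c\bullet X_x$. In both cases the size can be increased by padding with zeros.

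\subsection{From extensions to factorisations}

The factorisation theorem of~\cite{GPT} assumes that $\mathcal A$ meets the interior of the cone, or that the cone is nice. For strict inequalities no assumption is needed, at the price of one more row and column.

\begin{lem}\label{lem:fact}
Let $K$ have a completely positive extension of size $k$, and let $V\subseteq K$ be finite and nonempty. There are $X_x\in C^*_{k+1}$, $x\in V$, with the following property. For every affine function $g$ that is positive on $K$, there is $M\in C_{k+1}$ with $M\bullet X_x=g(x)$ for all $x\in V$.
\end{lem}

\begin{proof}
Choose preimages $Y_x\in C_k^*\cap\mathcal A$ and a number $\tau>\max_x\Tr Y_x$. Put $X_x=\tau^{-1}\operatorname{diag}(Y_x,\tau-\Tr Y_x)$, and let $\mathcal L$ be the linear span of these matrices. The elements of $\mathcal L$ of trace one are the affine combinations of the $X_x$. Each has leading block $Y/\tau$ with $Y\in\mathcal A$. The function $g(\pi(Y))$ on these elements extends to a linear form $\psi$ on $\mathcal L$.

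If an element of trace one is completely positive, then so is $Y$, and hence $\psi$ is positive on it. Thus $\ker\psi$ misses the compact convex set $\{X\in C^*_{k+1}\mid\Tr X=1\}$. By separation, some $M$ is positive on this set and orthogonal to $\ker\psi$. This $M$ is copositive, and on $\mathcal L$ it is a positive multiple of $\psi$. Rescaling it finishes the proof.
\end{proof}

\subsection{Extensions of arbitrary $0/1$ polytopes}\label{sec:upper}

The idea of the construction is to store the vertex list in $q^2$ coefficients of about $q$ bits each, and to read it with $O(q)$ variables. Packing data into the digits of weights is a known device for neural networks~\cite{BMM,VYS}. The passage to the completely positive cone is Burer's~\cite{Burer}.

\begin{thm}\label{thm:upper}
Every $0/1$ polytope $P\subseteq\RR^d$ with $N$ vertices has a completely positive extension of size $O(\kappa(d,N))$.
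\end{thm}

\begin{proof}
The matrix $\sum_{i,j=1}^q\mu_{ij}(e_i+e_{q+j})(e_i+e_{q+j})^\intercal$ is completely positive exactly when all $\mu_{ij}\ge0$. So $\RR_+^{q^2}$ is a linear section of $C^*_{2q}$. As $P$ is an image of a simplex with $N$ vertices, size $2\lceil\sqrt N\rceil$ suffices. This settles the case $N\le d^2$.

Now let $N>d^2$. Put $q=\lceil(Nd)^{1/3}\rceil\ge d$ and $r=\lceil q/d\rceil$, so that $rd\le2q$ and $q^2r\ge N$. List the vertices, with repetitions, as $v_{ijl}$ for $i,j\le q$ and $l\le r$. Let $w_{ij}\in[0,1)$ be the number whose $rd$ binary digits are the concatenation of $v_{ij1},\dots,v_{ijr}$.

Take binary vectors $\alpha,\alpha'\in\{0,1\}^q$ and $\gamma\in\{0,1\}^r$, each constrained to have sum one, and binary vectors $y\in\{0,1\}^{rd}$ and $x\in\{0,1\}^d$. Impose
\begin{align*}
\Big|\sum_{t=1}^{rd}2^{-t}y_t-\sum_{i=1}^q w_{ij}\alpha_i\Big|&\le1-\alpha'_j&&(j\le q),\\
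|x_p-y_{(l-1)d+p}|&\le1-\gamma_l&&(l\le r,\ p\le d).
\end{align*}
If $\alpha_i=\alpha'_j=\gamma_l=1$, there is exactly one solution: $y$ is the digit string of $w_{ij}$, and $x=v_{ijl}$.

Add a slack variable for each inequality and a complement for each binary variable. The system becomes $B\xi=b$, $\xi\ge0$, with $\xi_p\xi_{p'}=0$ for each complementary pair. It has $O(q)$ variables. Moreover $B\xi=0$ and $\xi\ge0$ imply $\xi=0$. Consider the completely positive matrices $Y$, with one extra row and column indexed by $0$, such that
\[
Y_{00}=1,\qquad Y[(-b_i,B_i)^\intercal]=0\ \text{ for all rows }i,\qquad Y_{pp'}=0\ \text{ for all pairs}.
\]
In a decomposition $Y=\sum zz^\intercal$ with $z=(t,\xi)\ge0$, every term satisfies $B\xi=tb$ and $\xi_p\xi_{p'}=0$. So either $z=0$, or $t>0$ and $\xi/t$ solves the system. The feasible $Y$ are therefore exactly the convex combinations of the matrices $\binom{1}{\xi}\binom{1}{\xi}^\intercal$ over solutions $\xi$. Reading off the $x$-part of row $0$ gives $P$.
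\end{proof}

\section{Coordinates on the completely positive cone}

Throughout the rest of the paper, $m=n(n+1)/2$ is the dimension of $\Sym^n$.

\subsection{Sign patterns}

We use the following simplified form of the bound of Basu, Pollack and Roy. The point is that the exponent of $s$ is the dimension of the variety, and not that of the surrounding space.

\begin{thm}[Basu, Pollack and Roy~\cite{BPR}]\label{thm:BPR}
Let $\mathcal W\subseteq\RR^q$ be a real algebraic set of dimension at most $q'$, defined by polynomials of degree at most $e$. Then $s$ polynomials of degree at most $e$ take at most $(4s+1)^{q'}(2e)^q$ different sign vectors on $\mathcal W$.
\end{thm}

We also use the criterion of Cottle, Habetler and Lemke~\cite{CHL}: a symmetric matrix fails to be copositive if and only if some principal submatrix has negative determinant and entrywise nonnegative adjugate. In particular, the signs of the at most $4^n$ minors of a matrix in $\Sym^n$ determine whether it is copositive.

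\subsection{Frames}

For $y=(z_1,\dots,z_m)\in(\RR^n)^m$, let $D(y)$ be the determinant of $z_1z_1^\intercal,\dots,z_mz_m^\intercal$ in a fixed basis of $\Sym^n$. It is a nonzero polynomial of degree $2m$. We call $y$ a \emph{frame} if $D(y)\ne0$. A frame gives each $z\in\RR^n$ coordinates $a(z)\in\RR^m$, through
\[
zz^\intercal=\sum_{i=1}^m a_i(z)\,z_iz_i^\intercal .
\]
It also turns a linear form $h$ on $\RR^m$ into the matrix $h^y\in\Sym^n$ defined by $h^y[z]=h(a(z))$.

For strictly copositive $G$, let $Z_G$ be the compact set $\{z\in\RR_+^n\mid G[z]\le1\}$. We need a frame in which $Z_G$ has bounded coordinates. A frame has about $n^3$ parameters and copositivity depends on $2^{O(n)}$ signs, so allowing all frames would cost about $n^4$ bits. The next lemma lowers this to about $n^3$. Its proof uses the critical point method of real algebraic geometry.

\begin{lem}\label{lem:frames}
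For each $n$ there is a set $\mathcal F$ of pairs $(G,y)$, with $G\in\Sym^n$ and $y$ a frame, such that the following hold.
\begin{enumerate}
\item[(i)] Every strictly copositive $G$ occurs in a pair $(G,y)\in\mathcal F$ with $z_1,\dots,z_m\in Z_G$ and $a(z)\in[-2,2]^m$ for all $z\in Z_G$.
\item[(ii)] For any linear forms $h_1,\dots,h_s$ on $\RR^m$, the set $\{j\mid h_j^y+2G\in C_n\}$ takes at most $s^{m+1}\exp(O(n^3\ln 2n))$ values as $(G,y)$ ranges over $\mathcal F$.
\end{enumerate}
\end{lem}

\begin{proof}
Introduce a real parameter $\delta$ and the polynomial
\[
R(G,\delta,y)=(D(y)^2-\delta)\prod_{i=1}^m\Big((1-G[z_i])\prod_{j=1}^n(z_i)_j\Big),
\]
which has degree $O(nm)$. On the open set $\{R\ne0\}$, consider the smooth map $(G,\delta,y)\mapsto 2y-\nabla_yR/R$ to $\RR^{nm}$. By Sard's theorem it has a regular value $v$. The real algebraic set
\[
\mathcal W=\{(G,\delta,y,t)\mid tR=1,\ \nabla_yR=(2y-v)R\}
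\]
is diffeomorphic to the preimage of $v$, so it has dimension at most $m+1$. Let $\mathcal F$ consist of the pairs $(G,y)$ that come from points of $\mathcal W$ with $D(y)\ne0$.

(i) Let $D_0>0$ be the maximum of $|D|$ on $Z_G^m$, and put $\delta=D_0^2/4$. Let $\Omega$ be the set of $y$ at which every factor of $R(G,\delta,\cdot)$ is positive. It is open and bounded. It is nonempty because the positive vectors with $G[z]<1$ are dense in $Z_G$.

The function $\ln R-\|y\|^2+\langle v,y\rangle$ tends to $-\infty$ at the boundary of $\Omega$, so it has a maximiser $y\in\Omega$. Its gradient vanishes there, which gives $(G,y)\in\mathcal F$. Since $|D(y)|>D_0/2$, Cramer's rule gives $|a_i(z)|\le2$ on $Z_G$.

(ii) By Cramer's rule, the entries of $D(y)^2(h_j^y+2G)$ are polynomials in $(G,y)$ of degree $O(m)$. The set in question is determined by the signs of the minors of these matrices. These are at most $4^ns$ polynomials of degree $O(nm)$. Apply Theorem~\ref{thm:BPR} to $\mathcal W$, with $q'=m+1$ and $q=nm+m+2$.
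\end{proof}

Let $\tilde a(z)$ be $a(z)$ with each coordinate rounded down to a multiple of $1/m$. Although this vector has $m$ entries, in a long list it costs only about $n$ bits.

\begin{lem}\label{lem:lists}
Let $T\ge1$. Over all frames and all $w_1,\dots,w_T\in\RR^n$ with $a(w_t)\in[-2,2]^m$, the list $(\tilde a(w_1),\dots,\tilde a(w_T))$ takes at most $\exp(O((m+T)n\ln(2mT)))$ values.
\end{lem}

\begin{proof}
The list is determined by the signs of $D(y)$ and of $D(y)(a_i(w_t)-j/m)$, for $i\le m$, $t\le T$ and integers $|j|\le2m$. These are $O(m^2T)$ polynomials of degree at most $2m$ in $(m+T)n$ variables. Apply Theorem~\ref{thm:BPR} to the whole space.
\end{proof}

\section{Random $0/1$ polytopes}

\subsection{The lower bound}

It is convenient to use the cube $\cube$, which is affinely equivalent to $\{0,1\}^d$. For $N\ge d\ge3$, put
\[
\ell=\ln N,\qquad\lambda=\ln(d/\ell),\qquad\Lambda=\lambda^{\ell/\lambda}=N^{(\ln\lambda)/\lambda}.
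\]
We always assume that $\lambda$ exceeds a large constant. Then $\lambda\le\ell\le\Lambda$. If $\ln N=o(d)$, then $\Lambda=N^{o(1)}$. If $N\le d^{b}$ for a fixed $b$, then $\Lambda\le(\ln d)^{2b}$ for large $d$.

Fix an approximation factor $\Gamma\ge1$ and put $\theta=\Gamma\sqrt{10d\ell}$. Given an $N$-element set $V\subseteq\cube$, call $c\in\cube$ \emph{good} if $|\langle c,x\rangle|<\theta/\Gamma$ for all $x\in V$. By Hoeffding's inequality, all but a fraction $2N^{-4}$ of the cube is good. Let $S(V)$ be the matrix with entries
\[
S_{xc}=1-\langle c,x\rangle/\theta\in(0,2)\qquad(x\in V,\ c\text{ good}).
\]
Up to scaling, this is a shifted Hamming matrix in the sense of~\cite{PP}.

\begin{thm}\label{thm:lower}
For every $\Gamma\ge1$ there is $\lambda_0$ such that the following holds whenever $N\ge d\ge3$ and $\lambda\ge\lambda_0$. With probability at least $1-e^{-Nd/20}$, a uniformly random $N$-element set $V\subseteq\cube$ has both of these properties.
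\begin{enumerate}
\item[(a)] Every completely positive factorisation of $S(V)$ has size greater than $\kappa/\Lambda^{16}$.
\item[(b)] If $V\subseteq K\subseteq\Gamma\conv(V\cup-V)$, and in particular if $K=\conv V$, then every completely positive extension of $K$ has size greater than $\kappa/\Lambda^{17}$.
\end{enumerate}
\end{thm}

Any $N$-element set is recognised by a circuit with $s=O(Nd)$ gates. Taking $N=d^b$ with $b$ large, we see that the bound $O(d+s)$ of~\cite{FMPT} cannot be replaced by $d^{O(1)}s^{1/3-\varepsilon}$ for any $\varepsilon>0$.

The proof occupies the rest of this section. We take $\lambda_0$ large enough for each estimate below. The constants in $O(\cdot)$ are absolute.

\subsection{A copositivity test}

For a function $f$ on $\cube$ we write $f=\sum_J\hat f(J)\chi_J$, where $\chi_J(u)=\prod_{i\in J}u_i$. Expectations and norms of functions refer to the uniform measure. We use two standard facts~\cite{ODonnell}. If $f\ge0$ and $0\le\rho\le1$, then $\sum_J\rho^{|J|}\hat f(J)\chi_J\ge0$. And for $0\le\delta\le1$, hypercontractivity gives
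\begin{equation}\label{eq:hyper}
\sum_J\delta^{|J|}\hat f(J)^2\le\|f\|_{1+\delta}^2 .
\end{equation}

Put
\[
\rho=44\theta/d,\qquad L=\lceil12\ell/\lambda\rceil,\qquad\beta=\Lambda^7,\qquad\varphi(u)=\big(\rho^{|J|}\chi_J(u)\big)_{|J|\le L}.
\]
Here $\rho^2d=19360\,\Gamma^2\ell$, so $\rho\le e^{-\lambda/4}$ and $\rho^L\le N^{-3}$. We also have $\lambda^L\le\Lambda^{13}$ and $\beta\le N$. Finally,
\begin{equation}\label{eq:phi}
\|\varphi(u)\|^2=\sum_{j\le L}\binom dj\rho^{2j}\le\lambda^L\,e^{\rho^2d/\lambda}\le\Lambda^{14}=\beta^2 .
\end{equation}

\begin{lem}\label{lem:test}
Let $V\subseteq\cube$ have $N$ elements, and suppose that $S(V)$ has a completely positive factorisation of size $n\le\sqrt N$. Then there are a strictly copositive $G\in\Sym^n$ and a linear map $F$ from $\Sym^n$ to the space containing the $\varphi(u)$ such that, with $A_u(z)=\langle F(zz^\intercal),\varphi(u)\rangle$:
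\begin{enumerate}
\item[(i)] $\|F(zz^\intercal)\|\le\beta$ for all $z\in Z_G$;
\item[(ii)] for at least half of all $u\in\cube$, we have $A_u(z)\ge-1$ for all $z\in Z_G$;
\item[(iii)] if $u\in\cube$ and $\langle u,x\rangle\ge d/2$ for some $x\in V$, then $A_u(z)\le-4$ for some $z\in Z_G$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $m\le N$. Let $X_x$ and $M_c$ be the factors, and put $M_c=0$ if $c$ is not good. As in~\cite{Rothvoss}, choose among the $M_c$ a basis $M_{c_1},\dots,M_{c_r}$ of their span with maximum volume. Then $r\le m$, and every $M_c$ has coefficients in $[-1,1]$ in this basis. Define
\[
G=\EE_cM_c+\frac1m\sum_{i=1}^rM_{c_i}+\frac{I}{\max_x\Tr X_x}.
\]
This matrix is strictly copositive, and $G\bullet X_x\le5$ for all $x\in V$. For $z\in Z_G$, the function $f_z(c)=M_c[z]$ satisfies
\[
0\le f_z\le m\le N,\qquad\EE f_z\le1 .
\]
Let $F(X)$ be the vector of Fourier coefficients of degree at most $L$ of the function $c\mapsto M_c\bullet X$.

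(i) Apply~\eqref{eq:hyper} with $\delta=1/\lambda$. Since $\EE f_z^{1+\delta}\le N^\delta$, we get $\|F(zz^\intercal)\|^2\le\lambda^LN^{2/\lambda}\le\Lambda^{14}$.

(ii) Let $t_z=\sum_{|J|>L}\rho^{|J|}\hat f_z(J)\chi_J$. As $f_z\ge0$, we have $A_u(z)\ge-t_z(u)$. Moreover $\|t_z\|_2\le\rho^L\|f_z\|_2\le N^{-2}$. Take a frame as in Lemma~\ref{lem:frames}(i). Since $t_z$ is linear in $zz^\intercal$,
\[
\EE_u\max_{z\in Z_G}|t_z(u)|\le2\sum_{i=1}^m\EE_u|t_{z_i}(u)|\le\frac2N\le\frac12 .
\]
Markov's inequality gives the claim.

(iii) On the whole cube, $M_c\bullet X_x=1-\langle c,x\rangle/\theta+\epsilon_x(c)$, where $\epsilon_x$ vanishes on good $c$ and $|\epsilon_x|\le1+d/\theta\le\sqrt N$. Hence $\|\epsilon_x\|_2\le1/N$. By~\eqref{eq:phi} and the Cauchy--Schwarz inequality,
\[
\langle F(X_x),\varphi(u)\rangle\le1-\frac{\rho\langle u,x\rangle}{\theta}+\frac\beta N\le-20\le-4\,G\bullet X_x .
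\]
The matrix $X_x$ is nonzero. Write it as $\sum zz^\intercal$ with nonzero $z\ge0$. Some term has $A_u(z)\le-4G[z]$, and we rescale it so that $G[z]=1$.
\end{proof}

\subsection{Compressing the test}

Writing down $F$ would take too many bits. However, Lemma~\ref{lem:test} leaves a constant margin between (ii) and (iii), and all the vectors involved are short. This is the setting of the perceptron convergence theorem~\cite{Novikoff}. We describe an approximation to $F$ by the list of corrections made while learning it, as in sample compression~\cite{LW} and in Zhang's covering bounds~\cite{Zhang}.

\begin{lem}\label{lem:compress}
Let $n\le\sqrt N$. There is a collection $\mathcal H$ of at most $\exp(O(\Lambda^{30}n^2(n+d)))$ families $(h_u)_{u\in\cube}$ of linear forms on $\RR^m$, depending only on $d,N,\Gamma$ and $n$, with the following property. For all $G$ and $F$ as in Lemma~\ref{lem:test}, and every frame $y$ as in Lemma~\ref{lem:frames}(i), some family in $\mathcal H$ satisfies
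\[
|h_u^y[z]-A_u(z)|\le1\qquad\text{for all }u\in\cube,\ z\in Z_G .
\]
\end{lem}

\begin{proof}
Use the frame to identify $\Sym^n$ with $\RR^m$, so that $F$ becomes a matrix and $A_u(z)=\langle Fa(z),\varphi(u)\rangle$. Let $E=\{\tilde a(z)\mid z\in Z_G\}\subseteq[-2,2]^m$. This set contains the unit vectors $e_i=\tilde a(z_i)$. We have $\|Fe_i\|\le\beta$ and $\|a(z)-\tilde a(z)\|_1\le1$, so $\|Fa\|\le2\beta$ for all $a\in E$.

We first choose a scalar product. Start with $\Sigma=I$. While some $a\in E$ has $a^\intercal\Sigma^{-1}a>1$, add $aa^\intercal$ to $\Sigma$. Each step at least doubles the determinant. After $t$ steps,
\[
2^t\le\det\Sigma\le(\Tr\Sigma/m)^m\le(1+4t)^m .
\]
So the process stops with $t=O(m\ln2m)=O(m\ell)$. Put
\[
W=F\Sigma^{1/2},\qquad\Psi_{a,u}=\varphi(u)\,(\Sigma^{-1/2}a)^\intercal\quad(a\in E,\ u\in\cube).
\]
The matrix $\Sigma$ is a sum of $m+t$ matrices $aa^\intercal$ with $a\in E$. Hence, for the Frobenius norm and scalar product,
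\[
\|W\|^2\le4\beta^2(m+t),\qquad\|\Psi_{a,u}\|\le\beta,\qquad\langle W,\Psi_{a,u}\rangle=\langle Fa,\varphi(u)\rangle .
\]

We now learn $W$. Start with $W'=0$. While some pair $(a,u)$ has $|\langle W-W',\Psi_{a,u}\rangle|>1/2$, add $\pm\Psi_{a,u}/(2\beta^2)$ to $W'$, with the sign of this scalar product. Each step lowers $\|W-W'\|^2$ by at least $1/(2\beta^2)-1/(4\beta^2)=1/(4\beta^2)$. So there are at most $16\beta^4(m+t)$ steps. At the end, define
\[
h_u(a)=\langle W'\Sigma^{-1/2}a,\varphi(u)\rangle .
\]
The linear form $a\mapsto h_u(a)-\langle Fa,\varphi(u)\rangle$ has absolute value at most $1/2$ on $E$, and in particular at each $e_i$. Since $\|a(z)-\tilde a(z)\|_1\le1$, it has absolute value at most $1$ at $a(z)$ for every $z\in Z_G$. This is the required approximation.

Let $\mathcal H$ be the collection of all families that can arise in this way. A family is determined by the lengths of the two processes and by the vectors $a$, points $u$ and signs used in them. No other information about $F$, $G$ or the frame enters. The total number of steps is $T=O(\beta^4m\ell)=O(\Lambda^{29}m)$, and $\ln(2mT)=O(\ell)$. By Lemma~\ref{lem:lists}, there are $\exp(O(\Lambda^{29}mn\ell))$ possible lists of vectors $a$. There are $\exp(O(\Lambda^{29}md))$ possibilities for the remaining data. As $\ell\le\Lambda$, the bound follows.
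\end{proof}

\subsection{Counting tests}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $n=\lfloor\kappa/\Lambda^{16}\rfloor\le\sqrt N$. For (a) we may assume $n\ge1$, and it suffices to exclude factorisations of size exactly $n$.

Let $\mathcal U$ be the collection of those sets
\[
U=\{u\in\cube\mid h_u^y+2G\in C_n\},\qquad(h_u)\in\mathcal H,\quad(G,y)\in\mathcal F,
\]
that contain at least half of the cube. It does not depend on $V$. Apply Lemma~\ref{lem:frames}(ii), with $s=2^d$, to each family in $\mathcal H$. Using $\kappa^2\le N$ and $\kappa^3\le Nd$, we get
\begin{equation}\label{eq:count}
|\mathcal U|\le\exp\big(\Lambda^{31}n^2(n+d)\big)\le e^{2Nd/\Lambda}\le e^{Nd/20}.
\end{equation}

Suppose that $S(V)$ has a factorisation of size $n$. Take $G$ and $F$ from Lemma~\ref{lem:test}, a frame from Lemma~\ref{lem:frames}(i), and a family from Lemma~\ref{lem:compress}. Let $U$ be the resulting set.

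If $u$ is as in Lemma~\ref{lem:test}(ii), then $h_u^y[z]\ge-2$ for all $z\ge0$ with $G[z]=1$, so $u\in U$. Hence $U\in\mathcal U$. If $u$ is within Hamming distance $d/4$ of some $x\in V$, then $\langle u,x\rangle\ge d/2$. By Lemma~\ref{lem:test}(iii), some $z\in Z_G$ then has $h_u^y[z]+2G[z]\le-3+2<0$, so $u\notin U$. Thus every point of $V$ is at distance more than $d/4$ from $U$.

Now fix $U\in\mathcal U$. The Hamming distance to $U$ is a $1$-Lipschitz function that vanishes on half of the cube. By the bounded differences inequality~\cite{McDiarmid}, such a function deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/d}$. Its mean is therefore at most $\sqrt d$, and it exceeds $d/4$ on a fraction at most
\[
\exp\big(-2(d/4-\sqrt d)^2/d\big)\le e^{-d/10}
\]
of the cube. The probability that a random $V$ lies in this part of the cube is at most $e^{-Nd/10}$. A union bound with~\eqref{eq:count} proves (a).

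Property (b) follows from (a). For good $c$, the function $1-\langle c,\cdot\rangle/\theta$ is positive on $K$. By Lemma~\ref{lem:fact}, an extension of $K$ of size $k$ gives a factorisation of $S(V)$ of size $k+1$. Hence $k\ge(k+1)/2>\kappa/\Lambda^{17}$.
\end{proof}

\section{One-way communication}

Consider the following task, for a set $V$ known to both parties and with $\Gamma=1$. Alice receives $x\in V$ and Bob receives a good $c$. After one message from Alice, Bob must output a nonnegative number with expectation $S_{xc}$.

By~\cite[Theorem~3]{FMPT}, this can be done with a state in $C_n^*$ and one classical bit if and only if $S(V)$ has a completely positive factorisation of size $n$. We take the \emph{cost} of the message to be $\log_2\dim\Sym^n$, which is the bound on its classical capacity given by~\cite[Theorem~2]{FMPT}. For comparison, sending $x$ itself takes $\lceil\log_2N\rceil$ classical bits.

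\begin{thm}\label{thm:comm}
Let $d\to\infty$ with $d\le N\le2^{o(d)}$. For almost all $N$-element sets $V\subseteq\cube$, the least cost of computing $S(V)$ in expectation with completely positive states is
\[
\min\Big\{\log_2N,\ \tfrac23\log_2(Nd)\Big\}+o(\log N).
\]
In particular, if also $d=N^{o(1)}$, the cost is $(2/3+o(1))\log_2N$.
\end{thm}

\begin{proof}
A factorisation of size $n$ has cost $2\log_2n+O(1)$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:fact} give one with $n=O(\kappa)$, for every $V$. Theorem~\ref{thm:lower}(a) shows that $n\ge\kappa/N^{o(1)}$ is necessary for almost all $V$.
\end{proof}

The matrix $S(V)$ has rank at most $d+1$, so a GPT whose cone is tailored to $V$ solves the task at cost at most $\log_2(d+1)$. When $d=N^{o(1)}$ this is a vanishing fraction of the input length, whereas the completely positive theory needs two thirds of it.

\end{document}
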